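# Which Linear Information Criteria Recover the Markov Blanket in Gaussian Generative Tree Models?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study greedy variable selection, based on exact values of information measures, in gaussian Generative Tree Models with a balanced binary response. The criteria JMI and CIFE are known to select inactive predictors too early in some of these models. We consider all linear combinations of information measures, of any order, which treat the selected predictors symmetrically. Such a criterion selects the active predictors first in every model if and only if, at each step, it is a positive multiple of Conditional Mutual Information (CMI), up to a penalty for within-class dependence. We then consider the models in which the Mahalanobis distance between the classes is at most $\Delta$. CIFE is correct in all of them if and only if $\Delta\le2$. For the Möbius truncation of odd order $r$, the critical value of $\Delta^2$ is asymptotic to $\pi^2e/(2r)$. Even truncations and JMI of every order can fail for arbitrarily small $\Delta$. Finally, among those linear criteria which in no model give a positive score to a descendant of the selected active predictors, the least order guaranteeing correct selection is $\exp\{(1+o(1))\Delta^2/\sqrt8\}$ as $\Delta\to\infty$.

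**Keywords:** conditional mutual information; CIFE; JMI; Möbius expansion; generative tree model; Markov blanket; gaussian mixture; weighted polynomial approximation

## 1. Introduction

This paper concerns criteria which replace Conditional Mutual Information (CMI) in forward selection by a linear combination of low-dimensional information measures. Standard examples are Joint Mutual Information (JMI) [1] and Conditional Infomax Feature Extraction (CIFE) [2]. Both belong to the two-parameter family of Reference [3], and higher-order criteria were proposed in References [4,5]. Wrong selections by particular criteria are exhibited in Reference [6]. For tree models, a nonlinear variational alternative is developed in Reference [7].

The closest earlier work is that of Łazęcka and Mielniczuk [8]. They considered a gaussian Generative Tree Model (GTM) $\mathcal M_{k,\gamma}$ with one inactive predictor. Their main result is that CMI selects the active predictors first, whereas JMI for $\gamma<1$ and CIFE for $\gamma=1$ do not when $k$ is large. This leaves open whether other weights or more interaction terms remove the defect, how many wrong selections can occur, and when a given criterion is safe. We prove the following for gaussian trees of arbitrary shape.

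- We determine all symmetric linear criteria which are correct in every GTM. They are CMI up to scaling and a within-class penalty (Theorem 1). For JMI and CIFE of any fixed order, the proportion of wrong selections can be arbitrarily close to 1 (Corollary 1).
- For JMI and CIFE of every order, we find the exact range of class separations in which correctness is guaranteed (Theorem 2). The range for CIFE shrinks to zero as more Möbius terms are added.
- We find the exact range of $\gamma<1$ for which CIFE orders the predictors of $\mathcal M_{k,\gamma}$ properly for all $k$ (Theorem 3). This corrects a numerically based statement in Reference [8].
- For conservative criteria, defined in Section 4.1, the least sufficient order is exponential in the squared class separation, and we find the exponent (Theorem 4).

Our method turns a criterion into a polynomial approximating the indicator of zero on the nonnegative integers. This viewpoint comes from approximate inclusion–exclusion [9]. Lemmas 2 and 3 use classical techniques of approximation with the weight $e^{-|x|}$ (see References [10,11]). Bounds on Laguerre polynomials were applied to a related extrapolation problem in Reference [12].

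Section 2 introduces the criteria and Section 3 collects analytic tools. The main results are proved in Section 4 and discussed in Section 5.

## 2. Preliminaries

Logarithms are natural. We write $\Pi(m)$ for a Poisson variable with mean $m$; if $m$ is random, this is meant conditionally on $m$.

### 2.1. Information-Based Feature Selection

Let $Y$ be the response and $X_T$ the vector of predictors indexed by $T$. We denote mutual information by $I(Z,Y)$ and its conditional version by $I(Z,Y|X_T)$. A criterion assigns a score $J(Z|S)$ to each candidate $Z$ outside the selected set $S$. The greedy procedure starts from $S=\emptyset$ and repeatedly adds a candidate with the largest score. *Step $k$* is the step at which $|S|=k$. The CMI criterion is $I(Z,Y|X_S)$.

### 2.2. Approximations of CMI: Linear Criteria

A *linear criterion* has the form

$$J(Z|S)=\sum_{T\subseteq S}\big[a_{k,|T|}\,I(Z,Y|X_T)+b_{k,|T|}\,I(Z,X_T|Y)\big],\qquad k=|S|. \tag{1}$$

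The coefficients are arbitrary real numbers not depending on the distribution, and $b_{k,0}=0$. The criterion has *order at most $r$* if $a_{k,t}=b_{k,t}=0$ for all $t>r$. We put

$$B_k=\sum_{t=1}^k\binom{k-1}{t-1}b_{k,t}.$$

Up to a summand not involving $Z$, form (1) covers every linear combination, symmetric in $S$, of conditional mutual informations and interaction informations of disjoint groups of the variables $Z,Y,X_i$ $(i\in S)$. Indeed, when such a combination is expanded in entropies, the coefficients of the terms containing $Z$ sum to zero. It remains to use

$$H(Z|X_T,Y)=H(Z|Y)-I(Z,X_T|Y),\qquad H(Z|X_T)=H(Z|X_T,Y)+I(Z,Y|X_T).$$

For $r\ge1$, let $JMI_r$ be the average of $I(Z,Y|X_T)$ over the subsets $T\subseteq S$ of size $\min(r,k)$. The truncated Möbius expansion of CMI is

$$CIFE_r(Z|S)=\sum_{T\subseteq S,\ |T|\le r}\ \sum_{U\subseteq T}(-1)^{|T\setminus U|}I(Z,Y|X_U), \tag{2}$$

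where the inner sum is the interaction information of $Z$, $Y$ and $X_i$, $i\in T$. Both criteria equal CMI for $k\le r$, and for $r=1$ they are JMI and CIFE. The mRMR criterion [13] equals $JMI_1-k^{-1}\sum_{i\in S}I(Z,X_i|Y)$ for $k\ge1$.

## 3. Auxiliary Results: Gaussian Mixtures and Polynomials

Let $Y\sim\mathrm{Bern}(1/2)$ and $\varepsilon\sim\mathcal N(0,1)$ be independent, and put $f(s)=I(\sqrt s\,Y+\varepsilon,Y)$. The function $f$ is continuous, $f(0)=0$, and $f(s)\to\log2$ as $s\to\infty$. Theorem 3 of Reference [8] states that

$$X|Y=y\sim\mathcal N(y\mu,\Sigma)\quad\Longrightarrow\quad I(X,Y)=f(\mu^T\Sigma^{-1}\mu). \tag{3}$$

Let $W$ have the hyperbolic secant density $\frac12\operatorname{sech}(\pi x/2)$, whose characteristic function is $\operatorname{sech}t$, and put

$$\Lambda=(1+W^2)/8.$$

The density of $|W|$ lies between $e^{-\pi x/2}$ and $2e^{-\pi x/2}$. The moments of $W$ of orders $2,4,6$ are $1,5,61$, so $\mathbb E\Lambda=1/4$, $\mathbb E\Lambda^2=1/8$ and $\mathbb E\Lambda^3=5/32$.

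The first lemma rewrites the known formula for the binary-input gaussian channel [14].

**Lemma 1.** *For $s>0$ we have $f'(s)=\frac18\mathbb Ee^{-s\Lambda}$. In particular, $f$ is strictly increasing, concave and real analytic on $(0,\infty)$.*

**Proof.** By Theorem 1 of Reference [14], $f'(s)=\frac12\mathbb E\operatorname{Var}(Y|\sqrt s\,Y+\varepsilon)$. After centering, the class densities are $p_\pm(x)=\phi(x)e^{-s/8\pm\sqrt s\,x/2}$, where $\phi$ is the standard normal density. Hence

$$f'(s)=\frac14\int\frac{p_+p_-}{p_++p_-}\,dx=\frac{e^{-s/8}}8\,\mathbb E\operatorname{sech}\frac{\sqrt s\,\varepsilon}2=\frac{e^{-s/8}}8\,\mathbb E\cos\frac{\sqrt s\,\varepsilon W}2,$$

with $W$ independent of $\varepsilon$. Integrating over $\varepsilon$ gives the claim. □

The next two lemmas are needed only for Theorem 4. Both use Chebyshev's growth bound: a polynomial of degree at most $d$, bounded in modulus by $M$ on $[-a,a]$, is bounded by $M(2|x|/a)^d$ for real $|x|\ge a$.

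**Lemma 2.** *Let $c>0$, $d\ge1$, and let $P$ be a complex polynomial of degree at most $d$ with $|P(x)|\le e^{c|x|}$ on $\mathbb R$. Then, for $y>0$,*

$$\log|P(iy)|\le c+y\Big(\frac{2c}\pi\log d+c+2\Big).$$

**Proof.** We have $|P(x)|\le e^{cd}(2|x|/d)^d$ for $|x|\ge d$. The Poisson inequality for $\log|P|$ in the upper half-plane gives

$$\log|P(iy)|\le\frac{2y}\pi\int_0^d\frac{cx\,dx}{x^2+y^2}+\frac{2y}\pi\int_d^\infty\frac{cd+d\log(2x/d)}{x^2}\,dx.$$

The first term is at most $\frac{2cy}\pi\log(1+d/y)\le\frac{2cy}\pi(\log d+1/y)$. The second equals $\frac{2y}\pi(c+1+\log2)$. □

**Lemma 3.** *Let $c,\xi>0$, $0<\delta<1$ and $\sigma=\pi\xi/(2c)$. There is an even real polynomial $P$ of degree at most $120\lceil e^\sigma(\sigma+\log(6/\delta))\rceil$ such that*

$$0\le\cos\xi x-P(x)\le\delta e^{c|x|},\qquad x\in\mathbb R.$$

**Proof.** By scaling, assume $c=1$. Put $\delta_0=\delta/6$ and $d=\lceil e^\sigma(\sigma+\log(1/\delta_0))\rceil$, so that $\delta_0\ge e^{-d}$.

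The odd function $\psi(t)=\frac4\pi\arctan t$ maps the unit disc onto the strip $|\operatorname{Re}z|<1$. Write $e^{x\psi(t)}=\sum_jp_j(x)t^j$. Each $p_j$ is a real polynomial of degree at most $j$ with the parity of $j$, and $|p_j(x)|\le e^{|x|}$ by Cauchy's estimate. For $\rho=\tanh(\sigma/2)$ we have $\psi(i\rho)=i\xi$ and $1-\rho\ge e^{-\sigma}$. Thus the even polynomial $P_0=\operatorname{Re}\sum_{j\le d}(i\rho)^jp_j$ satisfies

$$|P_0(x)-\cos\xi x|\le\frac{\rho^{d+1}}{1-\rho}\,e^{|x|}\le\delta_0e^{|x|}.$$

Let $D=60d$ and $K(x)=\sum_{j\le D}x^{2j}/(2j)!$. For $|x|\le D$, the terms of the series of $\cosh x$ from index $D$ onward decrease by a factor of at least 4. Hence $e^{|x|}\le2\cosh x\le3K(x)$ there. For $|x|\ge D$, we use $|P_0|\le2e^d$ on $[-d,d]$ and $8e^2<60$ to get

$$|P_0(x)-\cos\xi x|\le3\Big(\frac{2e|x|}d\Big)^d\le3\delta_0\Big(\frac{2e^2|x|}d\Big)^d\le3\delta_0\Big(\frac{|x|}{2d}\Big)^{2d}\le3\delta_0K(x).$$

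So $|P_0(x)-\cos\xi x|\le3\delta_0K(x)$ on all of $\mathbb R$. As $K(x)\le e^{|x|}$, we may take $P=P_0-3\delta_0K$. □

## 4. Main Results: Behavior of Linear Criteria in Generative Tree Models

### 4.1. Generative Tree Model

A *GTM* is a finite tree of random variables with root $Y\sim\mathrm{Bern}(1/2)$. Every other vertex is a predictor of the form

$$V=\theta_V\,\mathrm{pa}(V)+\varepsilon_V,$$

where $\mathrm{pa}(V)$ is its parent, $\theta_V\ne0$, and the $\varepsilon_V$ are i.i.d. $\mathcal N(0,1)$ and independent of $Y$. The children $X_1,\dots,X_n$ of $Y$ form its Markov blanket and are called *active*. A criterion is *correct* in the model if its first $n$ selections are active, however ties are broken.

The *strength* of a predictor is

$$s(V)=\frac{[\mathbb E(V|Y=1)-\mathbb E(V|Y=0)]^2}{\operatorname{Var}(V|Y)}.$$

We write $s_i=s(X_i)$ and $s_T=\sum_{i\in T}s_i$. The *separation* of the model is $(s_1+\dots+s_n)^{1/2}$, the Mahalanobis distance between the classes.

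A descendant $Z$ of $X_j$ is a nonzero multiple of $X_j$ plus independent gaussian noise. Its strength $u$ therefore lies in $(0,s_j)$, and $I(Z,X_j|Y)=-\frac12\log(1-u/s_j)$. Every $u\in(0,s_j)$ is attained by a child with coefficient $\sqrt{u/(s_j-u)}$. The model $\mathcal M_{k,\gamma}$ of Reference [8] has $n=k+1$, $s_i=\gamma^{2(i-1)}$, and one inactive predictor, a child of $X_1$ of strength $1/2$.

Let $S$ consist of $k$ active predictors. A candidate is *screened* if it descends from a member of $S$, and *free* otherwise. A criterion is *conservative* if, in every GTM and for every such $S$, screened candidates have nonpositive scores. This is exactly what prevents the stopping rule of Reference [8], which accepts only positive scores, from admitting a screened predictor. Every lower bound on CMI is conservative.

Put $D_T(u)=f(s_T+u)-f(s_T)$. By (3) and conditional independence of the branches, a free candidate of strength $u$ has score

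$$A_S(u)=\sum_{T\subseteq S}a_{k,|T|}D_T(u). \tag{4}$$

If $Z$ has strength $u$ and descends from $X_j$ with $j\in S$, then $I(Z,Y|X_T)=0$ whenever $j\in T$, so

$$J(Z|S)=\sum_{T\subseteq S\setminus\{j\}}a_{k,|T|}D_T(u)-\frac{B_k}2\log\Big(1-\frac u{s_j}\Big). \tag{5}$$

We now express these scores through the polynomial

$$q_k(x)=\sum_{t=0}^ka_{k,t}\binom{k-x}t.$$

Given $\Lambda$, mark each $i\in S$ independently with probability $1-e^{-s_i\Lambda}$, and let $N_S$ be the number of marked indices. Conditionally on $\Lambda$, the variable $N_S$ is stochastically dominated by $\Pi(s_S\Lambda)$, and a set $T$ contains no marked index with probability $e^{-s_T\Lambda}$. Lemma 1 thus gives

$$A_S'(u)=\tfrac18\,\mathbb E\big[e^{-u\Lambda}q_k(N_S)\big], \tag{6}$$

and the sum in (5) equals

$$\tfrac18\int_0^u\mathbb E\big[e^{-t\Lambda}q_k(1+N_{S\setminus\{j\}})\big]\,dt. \tag{7}$$

Conversely, a polynomial $q$ of degree $r$ determines a unique criterion $J^q$ with $b\equiv0$ and $q_k=q$ on $\{0,\dots,k\}$. To obtain it, expand $q$ in the basis $\binom{k-x}t$, $t\le r$, and drop the terms with $t>k$. Its order is at most $r$.

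**Lemma 4.** *Let $q(j)\le0$ for all integers $j\ge1$. Then $J^q$ is conservative. Suppose also that, in a GTM of separation $\Delta$,*

$$\mathbb E[e^{-u\Lambda}q(N_S)]>0$$

*for every proper subset $S$ of the active predictors and $0<u<\Delta^2-s_S$. Then $J^q$ is correct in this model and selects the active predictors in order of nonincreasing strength.*

**Proof.** Screened candidates have nonpositive scores by (7). By (6), the scores of free candidates are positive and strictly increasing in strength. A free inactive candidate is weaker than its active ancestor, which is also a free candidate. □

**Lemma 5.** *Let $J$ have order at most $r$ and be correct in every GTM of separation at most $\Delta$. Then suitable positive multiples of $q_k$ converge, along a subsequence, to a polynomial $q\not\equiv0$ of degree at most $r$ such that*

$$\mathbb E\,q\big(\chi_w+\Pi(v\Lambda)\big)\ge0\qquad(w\ge0,\ v>0,\ w+v\le\Delta^2). \tag{8}$$

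*Here, given $\Lambda$, the variable $\chi_w\sim\mathrm{Bern}(1-e^{-w\Lambda})$ is independent of $\Pi(v\Lambda)$. If $J$ is conservative, then $q(j)\le0$ for all integers $j\ge1$ and $q(0)>0$.*

**Proof.** A model consisting of one active predictor and its child shows that $a_{0,0}>0$.

Let $w>0$ and $k>v/w$. Take one active predictor of strength $w$ and $k$ of strength $v/k$, and give each a child of strength $u<v/k$. The strongest predictor is selected first. At step $k$, the last active predictor must beat its own child, so $A_S(v/k)>A_S(u)$. Thus $q_k\not\equiv0$, and letting $u\to0$ gives

$$\frac kv\int_0^{v/k}\mathbb E[e^{-t\Lambda}q_k(N_S)]\,dt\ge0,\qquad N_S=\chi_w+\mathrm{Bin}(k-1,1-e^{-v\Lambda/k}).$$

Normalize the coefficient vectors of the $q_k$ and choose a convergent subsequence; this choice does not involve $w$ or $v$. The $i$th conditional factorial moment of the binomial variable converges to $(v\Lambda)^i$ and is bounded by it. Since $\Lambda$ has all moments, dominated convergence yields (8). The case $w=0$ follows by continuity.

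Let $J$ be conservative and $1\le j\le k$. In (5), fix $u=1$. Let $j$ of the strengths, including that of the ancestor of $Z$, tend to infinity, and let the others tend to zero. The score tends to $f(1)q_k(j)$, so $q_k(j)\le0$. Hence $q(j)\le0$ for $j\ge1$. At least one of these values is negative, so (8) with $w=0$ forces $q(0)>0$. □

### 4.2. Behavior of General Linear Criteria

We say that step $k$ is of *CMI type* if

$$a_{k,k}>0,\qquad a_{k,t}=0\ \text{ for }t<k,\qquad B_k\le0.$$

We say that it *has a low-order term* if $a_{k,t}\ne0$ for some $t<k$.

**Theorem 1.** *Let $J$ be a linear criterion.*

*(i) For each $n\ge1$, $J$ is correct in every GTM with $n$ active predictors if and only if steps $0,\dots,n-1$ are of CMI type. Otherwise it is already incorrect in such a model with a single inactive predictor.*

*(ii) Let $m,M\ge1$. Suppose that steps $0,\dots,m-1$ are of CMI type and that each of the steps $m,\dots,m+M-1$ has a low-order term. Then, for every $n>m$, there is a GTM with $n$ active and $M$ inactive predictors in which $J$ selects $m$ active predictors and then all the inactive ones, without ties.*

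**Proof.** Consider a step of CMI type at which $S$ consists of active predictors. The score (4) is positive and strictly increasing in $u$, and the score (5) is nonpositive. So a strongest remaining active predictor is selected. This proves sufficiency in (i).

We next prove (ii). For $m\le k<m+M$ and $v\in(0,\infty)^{k-1}$, define

$$C_k(u;v)=\sum_{T\subseteq\{1,\dots,k-1\}}a_{k,|T|}\,[f(v_T+u)-f(v_T)],\qquad v_T=\sum_{i\in T}v_i.$$

Let $t<k$ be the least index with $a_{k,t}\neq0$. Let $u'$ and $t$ coordinates of $v$ tend to zero, and let the other coordinates tend to infinity. Then $C_k(u;v)-C_k(u';v)\to a_{k,t}f(u)\ne0$. This difference is therefore a nonzero real analytic function of $(u,u',v)$, and its zero set has Lebesgue measure zero.

Consequently, there is a set $\mathcal U$ of $n-1+M$ positive numbers with the following property. For each of the above $k$, we have $C_k(u;v)\ne C_k(u';v)$ whenever $u$, $u'$ and the coordinates of $v$ are distinct elements of $\mathcal U$.

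Let $v_1,\dots,v_{m-1}$ be the largest elements of $\mathcal U$. For $k=m,\dots,m+M-1$, let $v_k$ be the unique maximizer of $C_k(\,\cdot\,;v_1,\dots,v_{k-1})$ among the remaining elements. Give $X_1$ a strength $w>\max\mathcal U$ and $M$ children of strengths $v_m,\dots,v_{m+M-1}$. The other $n-1$ elements of $\mathcal U$ are the strengths of the other active predictors. The first $m$ selections are $X_1$ and the predictors of strengths $v_1,\dots,v_{m-1}$.

Now let $w\to\infty$. The child of strength $u$ has coefficient $\sqrt{u/(w-u)}\to0$, and the difference of its class means tends to $\sqrt u$. The within-class covariance matrix of all predictors tends to the identity. For $Z\ne X_1$ outside $T$, this has three consequences:

- $I(Z,X_T|Y)\to0$.
- If $1\in T$, then $I(Z,Y|X_T)\le H(Y|X_1)=\log2-f(w)\to0$.
- If $1\notin T$, then $I(Z,Y|X_T)\to D_T(s(Z))$ by (3), even when $T$ contains inactive predictors.

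Thus, if $S$ consists of $X_1$ and the predictors of strengths $v_1,\dots,v_{k-1}$, then

$$J(Z|S)\to C_k(s(Z);v_1,\dots,v_{k-1}).$$

The finitely many strict inequalities defining the $v_k$ persist for large $w$. This proves (ii).

It remains to prove necessity in (i). Let $m<n$ be the first step not of CMI type. If it has a low-order term, then $m\ge1$ and we apply (ii) with $M=1$. Otherwise, take $m$ active predictors of strength 1 and $n-m$ of strength $v<1$. The former are selected first, and there are two cases.

If $a_{m,m}\le0$, give one of the weak predictors a child. By (4), this child is a maximizer at step $m$.

If $a_{m,m}>0$, then $B_m>0$ and $m\ge1$. Give one of the strong predictors a child of strength $1/2$. Its score is $\frac12B_m\log2$, which exceeds $a_{m,m}D_S(v)$ for small $v$. □

**Corollary 1.** *Let $r\ge1$ and $n\ge r+2$. For each of $JMI_r$ and $CIFE_r$, there is a GTM with $n$ active predictors in which only $r+1$ of the first $n$ selections are active. The same holds for mRMR with $r=1$.*

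**Proof.** Steps $0,\dots,r$ are of CMI type, and $a_{k,r}\ne0$ for $k>r$. Apply Theorem 1(ii) with $m=r+1$ and $M=n-r-1$. □

The number $r+1$ is the smallest possible, because the first $r+1$ selections are always active.

**Remark 1.** Theorem 1 needs both linearity and symmetry. The nonlinear criterion $\min_{i\in S}I(Z,Y|X_i)$ of Reference [15] vanishes for screened candidates, and it is positive and increasing in strength for free ones. Hence it is correct in every GTM. So is the asymmetric criterion $I(Z,Y|X_1)-\sum_{i\in S}I(Z,X_i|Y)$, where $X_1$ is selected first by maximizing $I(Z,Y)$. Indeed, for a descendant of $X_j$ of strength $u$, Lemma 1 and $s_j\le s_1$ give

$$I(Z,Y|X_1)\le\frac u8e^{-s_1/8}\le\frac u{2s_j}\le I(Z,X_j|Y).$$

### 4.3. Behavior of JMI and CIFE of Arbitrary Order

The models in Theorem 1(ii) contain a very strong predictor. We now bound the separation, while the number of predictors remains arbitrary. Put

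$$\varphi_r(L)=\sum_{j=0}^r\frac{(-L)^j\,\mathbb E\Lambda^j}{j!}.$$

**Theorem 2.** *(i) For every $r\ge1$ and $\Delta>0$, $JMI_r$ is incorrect in some GTM of separation at most $\Delta$. The same holds for $CIFE_r$ when $r$ is even.*

*(ii) For odd $r$, the polynomial $\varphi_r$ has a unique positive zero $\Delta_r^2$. The criterion $CIFE_r$ is conservative, and it is correct in every GTM of separation at most $\Delta$ if and only if $\Delta\le\Delta_r$.*

*(iii) We have $\Delta_1=2$, and $r\Delta_r^2\to\pi^2e/2$ as $r\to\infty$ through odd values.*

**Proof.** For $x\in\{0,\dots,k\}$, the value $q_k(x)$ is obtained from (2) by replacing $I(Z,Y|X_U)$ with the indicator that $U$ avoids a fixed set of $x$ indices. The inner sum then equals $(-1)^{|T|}$ if $T$ lies in that set, and zero otherwise. Hence $CIFE_r=J^q$ with

$$q(x)=\sum_{j=0}^r(-1)^j\binom xj=(-1)^r\binom{x-1}r.$$

(i) Take $r+1$ active predictors of strength $s=\Delta^2/(r+2)$, one of strength $v<s$, and one child of a strong predictor. The strong predictors are selected first. At step $r+1$, the child has a positive score not depending on $v$. For $JMI_r$ this follows from (5). For even $r$ it follows from (7), because $q(1)=\dots=q(r)=0$ and $q(r+1)=1$. The score of the last active predictor tends to zero with $v$.

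(ii) For odd $r$, the polynomial $q$ is nonincreasing and nonconstant on the nonnegative integers, and $q(1)=0$. Therefore

$$\tau(m)=\mathbb Eq(\Pi(m))=\sum_{j\le r}(-m)^j/j!$$

is strictly decreasing, and $\varphi_r(L)=\mathbb E\tau(L\Lambda)$ decreases strictly from 1 to $-\infty$. Two decreasing functions of $\Lambda$ have nonnegative covariance. Together with stochastic domination, this gives

$$\mathbb E[e^{-u\Lambda}q(N_S)]\ge\mathbb E[e^{-u\Lambda}\tau(s_S\Lambda)]\ge\mathbb E[e^{-u\Lambda}]\,\varphi_r(s_S).$$

The right side is positive when $s_S<\Delta_r^2$, so Lemma 4 proves sufficiency. Conversely, $q_k=q$ for $k\ge r$, and (8) with $w=0$, $v=\Delta^2$ gives $\varphi_r(\Delta^2)\ge0$.

(iii) The first claim follows from $\varphi_1(L)=1-L/4$. For the second, put $\kappa=\pi^2e/2$ and $\alpha_j=\mathbb E\Lambda^j/j!$. The ratio of $\mathbb EW^{2j}$ to $(2j)!\,(2/\pi)^{2j+1}$ lies in $[1,2]$ and tends to 2. For $1\le i\le j$, it follows that

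$$\binom ji\frac{\mathbb EW^{2j-2i}}{\mathbb EW^{2j}}\le\frac{2(\pi^2/8)^i}{i!\,(2j-1)}.$$

Hence $\mathbb E(1+W^2)^j\sim\mathbb EW^{2j}$, which yields

$$\alpha_j/\alpha_{j-1}\sim ej/\kappa,\qquad\alpha_j^{1/j}\sim j/\kappa.$$

Fix $x>0$ and write $\varphi_r(x/r)=\sum_{j\le r}(-1)^jt_j$ with $t_j=\alpha_j(x/r)^j$. If $x<\kappa$, the terms are bounded by a summable geometric sequence, uniformly in $r$. Each term with fixed $j\ge1$ tends to zero, so $\varphi_r(x/r)\to1$.

If $\kappa<x<2\kappa$, the same argument shows that the sum over $j\le r/2$ tends to 1. For $j>r/2$ and large $r$, we have $t_j/t_{j-1}\ge4/3$. The remaining alternating sum is then at most $-t_r/4$, which tends to $-\infty$ because $t_r^{1/r}\to x/\kappa>1$. Monotonicity of $\varphi_r$ completes the proof. □

By Lemma 1, $\varphi_r/8$ is the Taylor polynomial of $f'$ at zero. Part (iii) thus reflects the divergence of this Taylor series; see Reference [16] for nonanalyticity with more general inputs.

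We now return to $\mathcal M_{k,\gamma}$. Put $\eta(s)=1-\mathbb Ee^{-s\Lambda}$ and $G(\gamma)=\sum_{i\ge0}\eta(\gamma^{2i})$.

**Theorem 3.** *The equation $G(\gamma)=1$ has a unique solution $\gamma_*$ in $(0,1)$, and $0.87<\gamma_*<0.89$. For $0<\gamma<1$, the first $k+1$ selections of CIFE in $\mathcal M_{k,\gamma}$ are $X_1,\dots,X_{k+1}$, in this order, for every $k$ if and only if $\gamma\le\gamma_*$.*

**Proof.** Taylor's inequalities for the exponential and the first three moments of $\Lambda$ give

$$0\le G(\gamma)-\frac1{4(1-\gamma^2)}+\frac1{16(1-\gamma^4)}\le\frac5{192(1-\gamma^6)}.$$

Hence $G(0.87)<0.93$ and $G(0.89)>1.03$. The first claim follows because $G$ is continuous and strictly increasing.

For CIFE we have $q(x)=1-x$, so

$$8A_S'(u)=\mathbb E\Big[e^{-u\Lambda}\Big(1-\sum_{i\in S}(1-e^{-s_i\Lambda})\Big)\Big]. \tag{9}$$

Both factors are nonincreasing in $\Lambda$, so (9) is at least $\mathbb E[e^{-u\Lambda}]\,(1-\sum_{i\in S}\eta(s_i))$. For $\gamma\le\gamma_*$ this is positive, and Lemma 4 applies.

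For $\gamma>\gamma_*$, choose $l$ with $\sum_{i\le l}\eta(s_i)>1$. For $S=\{1,\dots,l\}$, expression (9) is negative on some interval $[0,u_0]$ with $u_0>0$. It only decreases when $S$ is enlarged. Take $k>l$ with $s_k\le u_0$. If $X_1,\dots,X_{k-1}$ are selected first, then $X_{k+1}$ has a strictly larger score than $X_k$. □

In Section 4.4 of Reference [8], the proper order is asserted for every $\gamma<1$, on the basis of a numerical comparison of $X_{k+1}$ with the inactive predictor. Theorem 3 proves this assertion for $\gamma\le\gamma_*$ and disproves it for $\gamma_*<\gamma<1$.

### 4.4. The Least Order of a Correct Conservative Criterion

Long Möbius truncations are guaranteed to be correct only at small separation. Other weights can handle any bounded separation, and we now determine the order this requires. Let $r^*(\Delta)$ be the least $r$ such that some conservative linear criterion of order at most $r$ is correct in every GTM of separation at most $\Delta$.

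**Theorem 4.** *The number $r^*(\Delta)$ is finite for every $\Delta>0$, and it equals 1 if and only if $\Delta\le2$. Moreover,*

$$\lim_{\Delta\to\infty}\frac{\log r^*(\Delta)}{\Delta^2}=\frac1{\sqrt8}.$$

**Proof.** Fix $0<\epsilon<1$ and put $\ell=\Delta^2/8$. The letter $C$ denotes constants depending only on $\epsilon$.

*Order one.* Let a conservative criterion of order at most $r$ be correct up to separation $\Delta$. Take $q$ from Lemma 5, normalized so that $q(0)=1$. As $q(1)\le0$, we have $r\ge1$. If $r=1$, then $q(x)=1-\beta x$ with $\beta\ge1$, and (8) gives $1-\beta\Delta^2/4\ge0$. Thus $\Delta\le2$. For such $\Delta$, CIFE suffices by Theorem 2.

*Lower bound.* Keep this $q$, and assume $\ell'=\ell-1\ge1$. Define

$$Q(m)=-\mathbb Eq(1+\Pi(m))=e^{-m}\sum_{j\ge0}|q(j+1)|\frac{m^j}{j!}. \tag{10}$$

Write $-q(1+x)=\sum_{i\le r}d_i\binom xi$. Then $Q(m)=\sum_{i\le r}d_im^i/i!$ is a polynomial, and

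$$\int_0^\infty e^{-t}Q(-t)\,dt=\sum_i(-1)^id_i=-q(0)=-1. \tag{11}$$

We shall show that $Q$ is small on the positive half-line, so that (11) forces its degree to be large.

For $0<\lambda\le\ell'$, apply (8) with $v=8\lambda$ and $w=\Delta^2-v\ge8$. The argument of $q$ is zero with probability $\mathbb Ee^{-\Delta^2\Lambda}\le e^{-\ell}$, and $P(\chi_w=1|\Lambda)>1/2$. As $q\le0$ on the positive integers,

$$\mathbb E\,Q\big(\lambda(1+W^2)\big)\le2e^{-\ell}. \tag{12}$$

Given $m>0$, choose $\lambda=\min(m,\ell')$. By (10), $e^mQ(m)$ is nondecreasing, so $Q\ge Q(m)/e$ on $[m,m+1]$. The event $\lambda(1+W^2)\in[m,m+1]$ contains the event

$$m/\lambda-1\le W^2\le m/\lambda-1+1/\ell'.$$

Put $h=\sqrt{(m+1)/\ell'}$. The corresponding interval for $|W|$ lies in $[0,h]$ and has length at least $1/(2\ell'h)$. Its probability is thus at least $e^{-\pi h/2}/(2\ell'h)$. Now (12) gives $Q(m)\le4\ell'e^{1-\ell}he^{\pi h/2}$, and therefore

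$$0\le Q(x^2)\le C\ell e^{-\ell}e^{c|x|}\quad(x\in\mathbb R),\qquad c=\frac{\pi/2+\epsilon}{\sqrt{\ell'}}.$$

The series in (10) represents $Q$ on the whole complex plane. For $z=x+iy$ with $y>0$, it yields

$$|Q(z^2)|\le e^{|z|^2-\operatorname{Re}z^2}Q(|z|^2)\le C\ell e^{-\ell+2y^2+cy}e^{c|x|}.$$

Apply Lemma 2, at the point $iy$, to the suitably normalized polynomial $x\mapsto Q((x+iy)^2)$ of degree at most $2r$. We obtain

$$|Q(-4y^2)|\le C\ell e^{-\ell+2y^2+\omega y},\qquad\omega=\frac{2c}\pi\log(2r)+2c+2.$$

Substituting $t=4y^2$ in (11) and using $y\le e^y$ gives

$$1\le C\ell e^{-\ell}\int_0^\infty e^{-2y^2+(\omega+1)y}\,dy\le C\ell\exp\Big(-\ell+\frac{(\omega+1)^2}8\Big).$$

Hence $\omega\ge(1-o(1))\sqrt{8\ell}$ as $\ell\to\infty$, that is,

$$\log r^*(\Delta)\ge(1-o(1))\frac{\sqrt8\,\ell}{1+2\epsilon/\pi}. \tag{13}$$

*Upper bound.* Let $\ell\ge1$, and now put

$$\xi^2=8(1+\epsilon)\ell,\qquad\delta=e^{-\xi^2/8},\qquad c=\frac{\pi/2-\epsilon}{\sqrt\ell}.$$

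Let $\Gamma_j$ be a sum of $j$ independent standard exponential variables, with $\Gamma_0=0$. Put $V_j=\sqrt{\Gamma_j}\cos\Theta$, where $\Theta$ is independent and uniform on $[0,2\pi]$. Then

$$\mathbb EV_j^{2i}=4^{-i}\binom{2i}i\,j(j+1)\cdots(j+i-1)$$

is a polynomial in $j$ of degree $i$. Summing the cosine series and applying Kummer's transformation, we get, for $j\ge1$,

$$\mathbb E\cos\xi V_j={}_1F_1(j;1;-\xi^2/4)=e^{-\xi^2/4}L_{j-1}(\xi^2/4).$$

The Laguerre polynomials satisfy $|L_i(y)|\le e^{y/2}$ for $y\ge0$ (Reference [17], (7.21.3)). Hence $|\mathbb E\cos\xi V_j|\le\delta$ for $j\ge1$.

Take $P$ from Lemma 3 and define the polynomial $q$ by

$$q(j)=\mathbb EP(V_j)-\delta.$$

Its degree does not exceed that of $P$. With $g(j)=\mathbb Ee^{c\sqrt{\Gamma_j}}$, Lemma 3 gives

$$q(j)\le0\quad(j\ge1),\qquad q(j)\ge\mathbf 1\{j=0\}-3\delta g(j)\quad(j\ge0).$$

It remains to check the positivity condition of Lemma 4. The variable $2\Gamma_{1+\Pi(m)}$ has the noncentral chi-square distribution with two degrees of freedom and noncentrality $2m$. By the triangle inequality, $\sqrt{\Gamma_{1+\Pi(m)}}$ is therefore stochastically dominated by $\sqrt m+\sqrt{\Gamma_1}$. Since $g$ is increasing, in any model of separation at most $\Delta$ we have

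$$\mathbb Eg(N_S)\le\mathbb Eg\big(1+\Pi(\Delta^2\Lambda)\big)\le g(1)\,\mathbb Ee^{(\pi/2-\epsilon)(1+|W|)}\le C.$$

For $u+s_S\le\Delta^2$, it follows that

$$\mathbb E[e^{-u\Lambda}q(N_S)]\ge\mathbb Ee^{-\Delta^2\Lambda}-C\delta\ge e^{-\ell-1}P(|W|\le\ell^{-1/2})-Ce^{-(1+\epsilon)\ell}.$$

The probability is of order $\ell^{-1/2}$, so the right side is positive for large $\ell$. By Lemma 4, $J^q$ is conservative and correct in all these models. The degree bound of Lemma 3 gives

$$\log r^*(\Delta)\le\frac{\pi\xi}{2c}+O(\log\ell)=\frac{\sqrt{8(1+\epsilon)}\,\ell}{1-2\epsilon/\pi}+O(\log\ell). \tag{14}$$

As $r^*$ is nondecreasing, it is finite everywhere. Finally, $\sqrt8\,\ell=\Delta^2/\sqrt8$, and letting $\epsilon\to0$ in (13) and (14) completes the proof. □

**Remark 2.** The lower bound needs conservativeness. The order-one criterion $I(Z,Y)-\frac{\Delta^2}4\sum_{i\in S}I(Z,X_i|Y)$ is correct up to separation $\Delta$, because $f(u)\le u/8$ and $-\frac12\log(1-u/s_j)\ge u/(2\Delta^2)$. However, it gives positive scores to screened predictors in some models of larger separation.

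## 5. Conclusions

In gaussian Generative Tree Models, the failure found in Reference [8] for JMI and CIFE is shared by every symmetric linear criterion other than scaled CMI with a within-class penalty. CIFE is guaranteed to be correct exactly up to separation 2, and no conservative linear criterion of order one does better. Long Möbius truncations have a vanishing range of guaranteed correctness.

Any bounded separation can be handled by a conservative criterion whose order does not depend on the number of predictors. The Bayes error at separation $\Delta$ is $\exp\{-(1+o(1))\Delta^2/8\}$, so the least such order is the Bayes error raised to the power $-\sqrt8+o(1)$.

These results concern recovery of the Markov blanket from exact values of the criteria. They do not address estimation error, or the loss of predictive accuracy caused by a wrong selection. We also leave open the least sufficient order for criteria with $b\equiv0$ that are not required to be conservative.
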